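# The Limits of Index Rules for Multiarmed Bandits with State-Dependent Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted finite-state bandits that share a fixed amount of resource in each period, as in the model of Glazebrook and Minty (2009). Rewards are nonnegative and there are no switching penalties. Passive bandits are frozen, earn nothing and consume nothing. Suppose that each bandit's consumption varies across its states by a factor of at most $\kappa$ and never exceeds a fraction $\delta$ of the resource. We show that the greedy and weighted heuristics based on the generalized Gittins index can earn an arbitrarily small fraction of the optimum whenever $\kappa>1/\beta$, where $\beta$ is the discount factor, however small $\delta$ is. We then ask what a different index could achieve. No index rule that gives equal indices to identical bandits with identical histories, and breaks ties by label, can guarantee more than $1/\kappa$ of the optimum, even with full knowledge of the system. For $\kappa\ge2$ this is sharp as $\delta\to0$: the running minimum of the classical Gittins index, divided by peak consumption, guarantees $(1-\delta)/\kappa$ at every discount factor. Without the running minimum we obtain $(1-2\delta)/(2\kappa)$.

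*Key words:* bandit problems; Gittins index; index policies; resource allocation; worst-case analysis

*MSC subject classification:* Primary: 90C40; secondary: 90B36, 68W25

## 1. Introduction

Gittins [7] proved that a single server is optimally shared among discounted projects, or *bandits*, by an index policy. Glazebrook and Minty [8] took this approach to problems in which the resource is divisible and the amount needed by a bandit depends on its state. Their *return/consumption index* replaces the discounted time in the denominator of the Gittins index by discounted consumption. It yields a greedy heuristic $GI$ and a weighted heuristic $WI$.

The asymptotic optimality theorem for $GI$ in [8, Theorem 5.3] assumes that each bandit's consumption is constant, and it first lets the discount factor $\beta$ tend to one. The numerical study in [8] also has constant consumptions. In that case the new index is just the Gittins index divided by a constant. This leaves open what can be guaranteed at a given discount factor, by this index or any other, when consumption does depend on the state.

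We address this question for frozen bandits with nonnegative rewards, no passive reward or consumption, and no switching penalties. Let $\kappa$ bound the ratio of a bandit's largest consumption to its smallest. Our conclusions all apply when individual requirements are arbitrarily small relative to the resource, so the losses are not caused by imperfect packing.

First, $GI$ and $WI$ have worst-case ratio **zero** as soon as $\kappa>1/\beta$. At $\beta=0.95$, a variation in consumption of 5.3% suffices.

Second, no change of index can guarantee more than $1/\kappa$, provided that indistinguishable bandits receive equal indices and ties are broken by label. The indices may depend on time and on the whole system. We prove related bounds for rules that randomise separately for each bandit but do not look at the other bandits.

Third, for $\kappa\ge2$ the value $1/\kappa$ is attained in the limit of small requirements. The rule that attains it uses only one feature of a bandit's consumption function, namely its maximum. Thus, in the worst case, the detailed accounting of consumption in the generalized index brings no gain and can lose almost everything.

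For constant consumption, index policies on parallel machines have been analysed by Glazebrook and Wilkinson [9] and by Pandelis and Teneketzis [13]. Constant-factor guarantees for related finite-horizon problems are given by Farias and Madan [4] and Ma [11], with policies built from a relaxation of the whole instance. The closest negative result known to us is that of Ghosh et al. [6]. They give indexable restless bandits on which the policy of Whittle [18] loses a factor of about $1/(1-\beta)$, by exploiting changes of state under passivity. Our loss is unbounded at fixed $\beta$, and our bandits are frozen. Raman et al. [14] bound the performance of a whole class of index policies, but for restless bandits whose rewards are not additive.

Policies derived from time-dependent relaxations can be asymptotically optimal in large systems. See Brown and Smith [1], who stress the role of tie-breaking, and also Zhang and Frazier [19] and Ghosh et al. [6]. Such policies use knowledge of the instance to split groups of identical bandits. Our results measure the worst-case cost of doing without this device.

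The positive results use several classical ideas. These are the prevailing charge of Weber [16] (see also [5]), the lower envelope of the index [3, 12], the retirement problem of Whittle [17], list scheduling [10], and the greedy inequality for submodular functions [2].

Section 2 describes the model and the classes of rules. The example for $GI$ and $WI$ is in §3, and the bounds for general rules are in §4. Section 5 proves the matching guarantee, and §6 treats an index that depends on the current state alone.

## 2. The model and some classes of index rules

We use the model of [8] with finite state spaces, under assumptions (A1) and (A2) of that paper.

(i) There are $N$ bandits, with distinct integer labels. Bandit $n$ has a finite state space $\Omega_n$, a Markov law $P_n$, a reward function $r_n\ge0$ and a consumption function $c_n>0$. We call these its *data*. Its initial state is given, and $X_n(t)$ is its state at epoch $t\in\{0,1,\dots\}$.

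(ii) If bandit $n$ is active in state $x$, it earns $r_n(x)$, consumes $c_n(x)$ and moves according to $P_n$, independently of the others. If passive, it earns and consumes nothing and stays in $x$.

(iii) The active bandits may consume at most $C$ in total at each epoch. Rewards are discounted by $\beta\in(0,1)$. We write $R^u$ for the expected total reward of a nonanticipative policy $u$ that obeys this constraint, and $R^{\rm opt}=\sup_uR^u$.

The *peak* of bandit $n$ is $p_n:=\max_xc_n(x)$. For $\kappa\ge1$ and $\delta\in(0,1)$, let $\mathcal M(\beta,\kappa,\delta)$ be the class of instances with discount factor $\beta$, with $R^{\rm opt}>0$, and with

$$p_n\le\kappa\,c_n(x),\qquad p_n\le\delta C\qquad\text{for all }n\text{ and }x\in\Omega_n. \tag{1}$$

Different bandits may have very different peaks. The constant-consumption assumption (A3) of [8] is the case $\kappa=1$.

An *index rule* assigns a real number $\iota_n(t)$ to each bandit at each epoch. Bandits with $\iota_n(t)\le0$ are passive. The others are selected in one of two ways.

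- *Greedy implementation.* List the bandits by decreasing index, with ties going to the smaller label. Activate them in this order until one fails to fit. Our results hold whether or not later bandits that do fit are then added.
- *Weighted implementation.* Activate a feasible set maximising $\sum c_n(X_n(t))\iota_n(t)$. Among maximisers, choose the set whose indicator vector is lexicographically largest.

The two implementations coincide at any epoch at which all bandits require the same amount of resource.

Every policy is an index rule with indices in $\{0,1\}$, so a bound on index rules must restrict them in some way. We consider two restrictions.

**Definition 2.1.** An index rule is *symmetric* if two bandits with the same data and the same history of states and actions always receive the same index. Subject to this, the indices may be random and may depend on the whole instance and the whole history of the system.

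An index rule is *local* if $\iota_n(t)$ is a fixed measurable function of $\beta$, $C$, $t$, the data and history of bandit $n$, and a private seed $U_n$. The seeds are independent and identically distributed. A local rule is *frozen* if a bandit's index does not change while it is passive.

Deterministic local rules are symmetric. So are rules that apply a common formula to each bandit using time-dependent resource prices, even if the prices are recomputed at every epoch.

Let $\xi_n(0),\xi_n(1),\dots$ be the states visited by bandit $n$ under successive activations. The return/consumption index [8, Definition 3.1] is

$$\nu_n(x)=\sup_{\tau\ge1}\frac{\mathbf E_x\sum_{s<\tau}\beta^sr_n(\xi_n(s))}{\mathbf E_x\sum_{s<\tau}\beta^sc_n(\xi_n(s))}, \tag{2}$$

where the stopping time $\tau$ may be infinite. Its greedy and weighted implementations are $GI$ and $WI$.

**Definition 2.2.** The *peak index* is the classical Gittins index divided by the peak:

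$$g_n(x)=\sup_{\tau\ge1}\frac{\mathbf E_x\sum_{s<\tau}\beta^sr_n(\xi_n(s))}{p_n\,\mathbf E_x\sum_{s<\tau}\beta^s}.$$

The heuristic $PI$ is the greedy implementation of $\iota_n(t)=g_n(X_n(t))$. The heuristic $MI$ is the greedy implementation of the running minimum $\iota_n(t)=\min_{s\le t}g_n(X_n(s))$.

All four heuristics are symmetric, local and frozen. Any algorithm for Gittins indices computes $g_n$, and $MI$ needs just one further stored number per bandit.

## 3. On the failure of the return/consumption index

A bandit's index (2) is depressed just before a spell of high consumption. We arrange for the bandits to enter such spells in turn, each at a moment when the resource is slightly short. The heuristics then delay every bandit repeatedly. It would be far better to abandon a few bandits and never delay the rest.

**Theorem 3.1 (No Guarantee for $GI$ and $WI$).** *Let $\beta,\delta\in(0,1)$, $\kappa>1/\beta$ and $\varepsilon>0$. There is an instance in $\mathcal M(\beta,\kappa,\delta)$, with deterministic transitions, for which*

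$$\max\{R^{GI},R^{WI}\}\le\varepsilon R^{\rm opt}.$$

*For every $k\ge1$, the inequality remains true if each bandit is replaced by $k$ copies and $C$ by $kC$.*

*Proof.* Since $\beta\kappa>1$, we can choose integers $h\ge2$ and $N\ge2\lceil\kappa\rceil$ so large that, with

$$\mu:=1+\frac{\kappa}{N-1},\qquad C:=N-1+\kappa=(N-1)\mu,$$

we have $\kappa\le\delta C$ and

$$\beta\kappa>\mu+2\kappa\beta^h. \tag{3}$$

In particular $1<\mu<\kappa$.

Label the bandits $0,\dots,N-1$. Each starts at position $0$ and advances one position per activation. The consumption sequence $c_n(0),c_n(1),\dots$ has period $H:=Nh-1$. One period consists of $N$ blocks, numbered $0,\dots,N-1$. For bandit $n$,

- block $n$ is the *short* block $(\kappa,\dots,\kappa)$, of length $h-1$;
- every other block is the *long* block $(\mu,1,\dots,1)$, of length $h$.

Put $W_n(s):=\sum_{i\ge0}\beta^ic_n(s+i)$. Fix an integer $Q\ge1$, let $D:=QH$, and set

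$$r_n(s)=0\quad(s<D),\qquad r_n(s)=\frac{\beta^{-D}}{W_n(D)}\,c_n(s)\quad(s\ge D).$$

Identifying position $D+H$ with $D$ makes the state space finite, and (1) holds. A bandit that is always active earns exactly $1$.

From a position $s\le D$, the ratio in (2) is nondecreasing in $\tau$, because reward per unit of consumption is first zero and then constant. Taking $\tau=\infty$ gives

$$\nu_n(s)=\beta^{-s}/W_n(s),\qquad s\le D. \tag{4}$$

We claim that, under either heuristic, every bandit has completed exactly $q$ blocks at time $qh$, for $0\le q\le QN$. Suppose that this holds for some $q<QN$, and write $q=aN+v$ with $0\le v<N$. Bandit $n$ is then at position

$$s_n=qh-a-I(n<v),$$

where $I$ is an indicator. Bandit $v$ is about to start a short block, and all the others are about to start long blocks. Hence, for $n\ne v$,

$$(1-\beta)W_v(s_v)\ge\kappa(1-\beta^{h-1}),\qquad(1-\beta)W_n(s_n)\le\mu+\kappa\beta^h.$$

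Since $s_v-s_n\in\{0,1\}$, (3) and (4) give

$$\frac{\nu_n(s_n)}{\nu_v(s_v)}\ge\frac{\beta\kappa-\kappa\beta^h}{\mu+\kappa\beta^h}>1,\qquad n\ne v. \tag{5}$$

The bandits other than $v$ require exactly $(N-1)\mu=C$. Thus $GI$ activates them and leaves $v$ passive. So does $WI$, since any resource given to $v$ displaces at least as much resource from bandits of strictly larger index.

At each of the next $h-1$ epochs, the total requirement is $\kappa+(N-1)=C$. All indices are positive, so both heuristics activate every bandit. This proves the claim for $q+1$.

Every bandit therefore reaches position $D$ at time $QNh=D+Q$, and earns at most $\beta^Q$. Each heuristic earns at most $N\beta^Q$.

Now choose any $N-\lceil\kappa\rceil$ bandits and keep them active forever. They always share a common position. Modulo $H$, the short block of bandit $n$ occupies positions $nh,\dots,nh+h-2$, and these ranges are disjoint. The total requirement is therefore at most

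$$\kappa+(N-\lceil\kappa\rceil-1)\mu\le(N-1)\mu=C.$$

Hence $R^{\rm opt}\ge N-\lceil\kappa\rceil\ge N/2$. Choose $Q$ with $2\beta^Q<\varepsilon$.

With $k$ copies of each bandit, the index comparisons are unchanged, while all resource totals and reward bounds are multiplied by $k$. □

**Remark.** Irreducibility and strictly positive rewards, which are also assumed in [8, Theorem 5.3], do not help. Add $\eta>0$ to every reward, and let position $D+H-1$ lead to $0$ with probability $\eta$ and to $D$ otherwise. Each chain is now irreducible. The indices are continuous in $\eta$, being maxima over finitely many stopping sets. As (5) is strict, the first $D+Q$ decisions are unchanged for small $\eta$. The comparison policy remains feasible because the new transition preserves position modulo $H$. Both reward bounds hold up to terms that vanish with $\eta$, so the conclusion persists.

## 4. A limit on the performance of index rules

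The next example consists of projects that are cheap to prepare and expensive to operate, and that have different lead times. A good policy prepares several types together, in proportions that let them operate in succession. An index rule fills the resource with whichever type it currently prefers.

**Theorem 4.1 (Bounds for Index Rules).** *Let $\beta,\delta\in(0,1)$, $\kappa\ge1$ and $\varepsilon>0$. Under either implementation, the following hold with deterministic instances in $\mathcal M(\beta,\kappa,\delta)$.*

*(a) There is a single instance on which every symmetric rule earns at most $(1/\kappa+\varepsilon)R^{\rm opt}$.*

*(b) For every frozen local rule, there is an instance on which it earns at most $(1/\kappa+\varepsilon)R^{\rm opt}$.*

*(c) For every local rule, there is an instance on which it earns at most $(2/\kappa+\varepsilon)R^{\rm opt}$.*

Fix positive integers $L$, $d$ and $K\ge\kappa/\delta$, and take $C=K$. For $j\ge1$, a bandit of *type $j$* starts in state $0$ and moves through $0,1,\dots,jd$, one step per activation. In states below $jd$ it consumes $1$ and earns nothing. State $jd$ is absorbing. There the bandit is *mature*: it consumes $\kappa$ and earns $\kappa(1-\beta)\beta^{-jd}/K$ per activation.

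At most $K/\kappa$ mature bandits can be active together. So the type $j$ bandits, however numerous, earn at most $(1-\beta)\beta^{-jd}$ per epoch in total. Consequently, for any $e\ge0$,

$$\text{if no type }j\text{ bandit matures before time }jd+e,\text{ that type contributes at most }\beta^e. \tag{6}$$

In particular, no type ever contributes more than $1$.

**Lemma 4.1.** *If the instance contains at least $K$ bandits of each of $L$ distinct types, then*

$$R^{\rm opt}\ge\kappa(1-\beta^d)\{1-(1-1/\kappa)^L-L/K\}. \tag{7}$$

*Proof.* Let the types be $j_1<\dots<j_L$. Put $q=1-1/\kappa$ and $k_i=\lfloor Kq^{L-i}/\kappa\rfloor$, with $0^0=1$. Activate $k_i$ bandits of type $j_i$ throughout $[0,(j_i+1)d)$, and do nothing else.

The intervals $[j_id,(j_i+1)d)$ are disjoint. During the $i$th of them the consumption is

$$\kappa k_i+\sum_{l>i}k_l\le Kq^{L-i}+K(1-q^{L-i})=K.$$

At other times it is at most $\sum_lk_l\le K$. The policy is therefore feasible. Each selected bandit earns $\kappa(1-\beta^d)/K$, and $\sum_ik_i\ge K(1-q^L)-L$. □

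*Proof of Theorem 4.1.* At each epoch $t<d$, every bandit requires one unit. Both implementations then activate the first $K$ bandits of positive index in the greedy list, or all of them if there are fewer.

(a) Take $K$ bandits of each of the types $1,\dots,L$, with consecutive labels within each type. Suppose that, at some $t<d$, bandits of the same type have the same history. By symmetry they have the same index, so the rule activates either one whole type or nothing. Bandits of the same type then still share a history at $t+1$.

By induction, at most one type is active at each of the first $d$ epochs. All types except at most one are therefore passive at $d/2$ or more of these epochs. By (6), the reward is at most

$$1+L\beta^{d/2}.$$

Compare this with (7), taking first $L$ and then $d$ and $K$ large.

(c) Let $Z_j(t)$ be the index at time $t$ of a type $j$ bandit that has not yet been activated. It is a function of the bandit's seed. Define the pair

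$$z_j(t):=\Big(\operatorname{ess\,sup}Z_j(t),\ I\big(Z_j(t)\text{ has an atom at its essential supremum}\big)\Big),$$

and order such pairs lexicographically. Then

$$z_i(t)\ge z_j(t)\quad\Longrightarrow\quad\mathbf P\{Z_i(t)\ge z\}>0\ \text{ for almost every value }z\text{ of }Z_j(t). \tag{8}$$

This is immediate if type $i$ has the larger essential supremum, or has an atom at a common one. In the remaining case $Z_j(t)$ lies strictly below the common essential supremum almost surely, and (8) again follows.

By extracting a subsequence $d$ times, we find types $j_0<j_1<\dots<j_{L+1}$ along which $z_j(t)$ is monotone for each $t<d$. Call $j_0$ and $j_{L+1}$ the *outer* types and the others *inner*. For each $t<d$, one outer type has a pair $z_j(t)$ at least as large as that of every inner type.

Take $K$ bandits of each inner type and $M$ of each outer type, and give the outer bandits the smallest labels. Let $Z^n(t)$ be the value of the above function for bandit $n$'s type and seed. Let $E_M$ be the event that, for each $t<d$, at least $dK$ outer bandits $n$ satisfy

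$$Z^n(t)\ge\max_{n'\text{ inner}}Z^{n'}(t). \tag{9}$$

Condition on the inner seeds. By (8), the copies of the appropriate outer type satisfy (9) independently, with a probability that is almost surely positive and does not depend on $M$. Dominated convergence gives $\mathbf P(E_M)\to1$ as $M\to\infty$.

On $E_M$, no inner bandit is activated before time $d$. To see this, suppose that none has been activated before some $t<d$. At most $(d-1)K$ bandits have been activated so far, so at least $K$ of the outer bandits satisfying (9) are untouched. These precede every inner bandit at time $t$, and the induction continues.

By (6), the expected reward is at most

$$2+L\beta^d+L\{1-\mathbf P(E_M)\}. \tag{10}$$

Lemma 4.1 applies to the inner types. Take $L$, then $d$ and $K$, and finally $M$ large.

(b) For a frozen rule, $Z_j(t)=Z_j(0)$. The same outer type therefore serves for every $t<d$, and we omit the other. The leading term of (10) becomes $1$. □

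**Remark.** The policy in Lemma 4.1 is a fixed schedule for a deterministic system. The loss in Theorem 4.1 therefore has nothing to do with uncertainty or with the difficulty of computation.

## 5. A matching guarantee from peak consumption

From now on we scale the resource so that $C=1$. This does not affect $PI$ or $MI$. We run all policies on the same independent sequences $\xi_n(\cdot)$. Let $k_n^u(t)$ be the number of activations of bandit $n$ before time $t$ under $u$, and put

$$\rho_n:=r_n/p_n,\qquad m_n(k):=\min_{s\le k}g_n(\xi_n(s)).$$

We also need the value of the stopping problem with charge $\lambda$ per activation,

$$\phi_n(x,\lambda):=\sup_{\tau\ge0}\mathbf E_x\sum_{s<\tau}\beta^s\{\rho_n(\xi_n(s))-\lambda\}\ \ge0.$$

The definition of $g_n$ and the optimality equation give

$$\phi_n(x,\lambda)=\begin{cases}0,&\lambda\ge g_n(x),\\ \rho_n(x)-\lambda+\beta\sum_yP_n(x,y)\phi_n(y,\lambda),&\lambda\le g_n(x).\end{cases} \tag{11}$$

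The following lemma is Weber's prevailing charge argument [16]. We include a proof to show that it does not depend on how many bandits are active.

**Lemma 5.1.** *For every policy $u$,*

$$R^u\le\mathbf E\sum_{t\ge0}\beta^t\sum_{n\text{ active at }t}p_n\,m_n(k_n^u(t)). \tag{12}$$

*Equality holds if each bandit $n$ is active whenever $g_n(X_n(t))>m_n(k^u_n(t))$.*

*Proof.* Fix $n$ and drop it from the notation. Write $\lambda_t=m(k^u(t))$ and $F_t=\phi(X(t),\lambda_t)$, so that $F_0=0$. We have $F_{t+1}=\phi(X(t+1),\lambda_t)$, because both sides vanish if $\lambda_{t+1}<\lambda_t$.

By (11), the conditional expectation of $F_t-\beta F_{t+1}$ is $\rho(X(t))-\lambda_t$ if the bandit is active. It is $(1-\beta)F_t$ if the bandit is passive. Multiplying by $\beta^t$ and summing gives

$$\mathbf E\sum_t\beta^t\{\rho(X(t))-\lambda_t\}I(\text{active at }t)=-(1-\beta)\,\mathbf E\sum_t\beta^tF_t\,I(\text{passive at }t).$$

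The right-hand side is nonpositive, and it vanishes under the stated condition. Multiply by $p_n$ and sum over $n$. □

For $\lambda>0$, define

$$\ell_n(\lambda):=\#\{k\ge0:m_n(k)>\lambda\},\qquad A^u_\lambda(t):=\sum_np_n\min\{k_n^u(t),\ell_n(\lambda)\}.$$

We may regard bandit $n$ as a job of width $p_n$ and possibly infinite length $\ell_n(\lambda)$. Then $A^u_\lambda(t)$ is the work done by time $t$. The right-hand side of (12) equals

$$\mathbf E\int_0^\infty\sum_{t\ge0}\beta^t\{A^u_\lambda(t+1)-A^u_\lambda(t)\}\,d\lambda=(1-\beta)\,\mathbf E\int_0^\infty\sum_{t\ge1}\beta^{t-1}A^u_\lambda(t)\,d\lambda. \tag{13}$$

By (1), the peaks of any feasible active set sum to at most $\kappa$. Hence

$$A^u_\lambda(t+1)-A^u_\lambda(t)\le\kappa. \tag{14}$$

**Theorem 5.1 (Guarantee for $MI$).** *For every instance in $\mathcal M(\beta,\kappa,\delta)$,*

$$R^{MI}\ge(1-\delta)\gamma(\kappa)R^{\rm opt},\qquad\text{where}\quad\gamma(\kappa):=\begin{cases}1-\kappa/4,&1\le\kappa\le2,\\1/\kappa,&\kappa\ge2.\end{cases}$$

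*Proof.* We introduce an auxiliary policy $v$ that reserves peak requirements. It lists the bandits of positive running minimum in the same way as $MI$. It activates a bandit precisely when the peaks of that bandit and its predecessors sum to at most $1$.

*Step 1: $R^{MI}\ge R^v$.* We show by induction on $t$ that $k_n^{MI}(t)\ge k_n^v(t)$ for all $n$. It suffices to consider a bandit $n$ for which equality holds at $t$ and which $v$ activates at $t$.

This bandit has the same running minimum under both policies. Every other bandit has a running minimum under $MI$ no larger than under $v$. So the predecessors of $n$ under $MI$ are among its predecessors under $v$. Together with $n$, they have total peak at most $1$, and $MI$ activates $n$.

Every activation thus occurs at least as early under $MI$ as under $v$. Since rewards are nonnegative, $R^{MI}\ge R^v$.

*Step 2: equality holds in (12) for $v$.* Suppose that $v$ activates $n$ and that the running minimum of $n$ does not fall. Other running minima cannot rise, so $n$ gains no predecessors and is active at the next epoch too.

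Now if $g_n(X_n(t))>m_n(k_n^v(t))$, then $n$ has been activated before, and its latest activation did not lower its running minimum. It is therefore active at $t$, as Lemma 5.1 requires.

*Step 3: comparison of work.* By (12), (13) and the first two steps, it is enough to prove, on every sample path and for every policy $u$, that

$$A^v_\lambda(t)\ge(1-\delta)\gamma(\kappa)A^u_\lambda(t),\qquad\lambda>0,\ t\ge1. \tag{15}$$

Fix $\lambda$ and suppress it. Call bandit $n$ *unfinished* at $t$ if $k_n^v(t)<\ell_n$. Unfinished bandits precede all others in the list used by $v$. Let $T\le\infty$ be the first epoch at which their peaks sum to at most $1$.

At each epoch before $T$, the first bandit rejected by $v$ is unfinished and has peak at most $\delta$. Thus $A^v$ increases by more than $1-\delta$. From $T$ onward, all unfinished bandits are active.

If $t\le T$, then $A^v(t)\ge(1-\delta)t$, while $A^u(t)\le\kappa t$ by (14). Since $\gamma(\kappa)\le1/\kappa$, (15) follows.

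Suppose that $t>T$. Put $s=T/t$, and let $\alpha\le1$ be the total peak of the bandits unfinished at $t$. These bandits were active throughout $[T,t)$. Therefore

$$A^v(t)\ge(1-\delta)T+\alpha(t-T)\ge(1-\delta)tw,\qquad w:=s+\alpha-s\alpha. \tag{16}$$

Each of them has had at most $T$ more activations under $u$ than under $v$. The remaining bandits have had all their work done by $v$. Therefore

$$A^u(t)\le\min\{\kappa t,\ A^v(t)+ts\alpha\}. \tag{17}$$

If $w=0$, then $s=\alpha=0$ and (15) follows from (17). Otherwise put $z=s+\alpha\in(0,2]$ and $z'=\min\{\kappa,z\}$. From (16) and (17),

$$\frac{A^u(t)}{A^v(t)}\le\min\left\{\frac{\kappa}{(1-\delta)w},\ 1+\frac{s\alpha}{(1-\delta)w}\right\}\le\frac{z'}{(1-\delta)w}.$$

We have $s\alpha\le z^2/4$, and $z-z^2/4$ is increasing on $[0,2]$. Hence $w\ge z'-z'^2/4$, and

$$w/z'\ge1-\min\{\kappa,2\}/4\ge\gamma(\kappa).$$

This proves (15). □

Theorems 3.1, 4.1 and 5.1 together give our main conclusion.

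**Corollary 5.1 (The Best Guarantee of an Index Rule).** *Let $\mathcal I$ be the class of symmetric rules or the class of frozen local rules, with both implementations allowed. For all $\beta,\delta\in(0,1)$ and $\kappa\ge2$,*

$$\frac{1-\delta}{\kappa}\ \le\ \sup_{u\in\mathcal I}\ \inf_{\mathcal M(\beta,\kappa,\delta)}\frac{R^u}{R^{\rm opt}}\ \le\ \frac1\kappa,$$

*and $MI$ secures the lower bound. If also $\kappa>1/\beta$, the infimum is zero for $GI$ and for $WI$.*

**Remark.** Step 3 is a list scheduling argument in the manner of Graham [10]. The constant $\gamma(1)=3/4$ is familiar from the analysis of machine utilisation under greedy schedules by Skowron and Rzadca [15].

## 6. An index that depends on the current state alone

The running minimum prevents a bandit from being overtaken while its own priority is unchanged. One might therefore suspect that $GI$ fails only because it lacks memory. We now show that the memoryless rule $PI$ has a guarantee of the optimal order $1/\kappa$. Under $PI$ a bandit can be interrupted while its index is above its running minimum, so equality in (12) is no longer available. We use a potential function instead.

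**Theorem 6.1 (Guarantee for $PI$).** *If $\delta<1/2$, then for every instance in $\mathcal M(\beta,\kappa,\delta)$,*

$$R^{PI}\ge\frac{1-2\delta}{2\kappa}\,R^{\rm opt}.$$

For a chain started at $x$, let $Y_n(x):=m_n(J)$, where $J$ is independent of the chain and $\mathbf P(J=k)=(1-\beta)\beta^k$ for $k\ge0$. Then

$$(1-\beta)\phi_n(x,\lambda)=\mathbf E\,(Y_n(x)-\lambda)^+. \tag{18}$$

Indeed, Lemma 5.1 applied to a single bandit bounds the net return of any stopping time by $\mathbf E\sum_k\beta^k(m_n(k)-\lambda)^+$. Equality holds on stopping at the first $k$ with $m_n(k)\le\lambda$.

Let $Y_n'$ be the corresponding variable for an initial state drawn from $P_n(x,\cdot)$. Conditioning on whether $J=0$ shows that, in distribution,

$$Y_n(x)=\begin{cases}g_n(x)&\text{with probability }1-\beta,\\\min\{g_n(x),Y_n'\}&\text{with probability }\beta.\end{cases} \tag{19}$$

Also, (11) at $\lambda=g_n(x)$ and (18) give

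$$(1-\beta)g_n(x)=(1-\beta)\rho_n(x)+\beta\,\mathbf E\,(Y_n'-g_n(x))^+. \tag{20}$$

Put $b=1-\delta$ and, for $S\ge0$, define

$$f(S):=\int_0^S(1-s/b)^+\,ds,\qquad a_n(S):=f(S+p_n)-f(S).$$

Each $a_n$ is nonincreasing and convex, takes values in $[0,p_n]$, and vanishes on $[b,\infty)$. For $\mathbf y\in[0,\infty)^N$, let

$$\Phi(\mathbf y):=\int_0^\infty f\Big(\sum_np_nI(y_n>\lambda)\Big)\,d\lambda.$$

Consider any ordering of the bandits, and let $S_n$ be the total peak of the predecessors of $n$. Then

$$\Phi(\mathbf y)\ge\sum_na_n(S_n)\,y_n, \tag{21}$$

with equality if the ordering lists the $y_n$ in nonincreasing order. To verify this, fix $\lambda$ and sum $a_n(S_n)$ over the set $\{n:y_n>\lambda\}$. Counting only predecessors within this set can only increase each term, and the sum then telescopes to the integrand. For a nonincreasing ordering nothing changes. This is the greedy inequality of Edmonds [2].

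Our potential is

$$\Psi(\mathbf x):=\mathbf E\,\Phi\big(Y_1(x_1),\dots,Y_N(x_N)\big),$$

where the components are independent.

**Lemma 6.1.** *If $PI$ activates the set $\mathcal A$ in state $\mathbf x$, and $\mathbf X'$ is the next state, then*

$$\Psi(\mathbf x)\le(1-\beta)\sum_{n\in\mathcal A}r_n(x_n)+\beta\,\mathbf E\,\Psi(\mathbf X').$$

*Proof.* Write $g_n$, $\rho_n$ and $r_n$ for the values at $x_n$. Take the following variables, all independent. For $n\in\mathcal A$, let $Y_n'$ be as in (19), and let $e_n$ be Bernoulli with mean $1-\beta$. For $n\notin\mathcal A$, let $Y_n'$ have the law of $Y_n(x_n)$, and let $e_n=0$. Set

$$V_n:=\min\{g_n,Y_n'\},\qquad Y_n:=e_ng_n+(1-e_n)V_n.$$

Then $V_n\le Y_n\le g_n$ for all $n$, and $Y_n=V_n=Y_n'$ for $n\notin\mathcal A$. By (19) and the independence of transitions,

$$\mathbf E\,\Phi(\mathbf Y)=\Psi(\mathbf x),\qquad\mathbf E\,\Phi(\mathbf Y')=\mathbf E\,\Psi(\mathbf X').$$

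Order the bandits by decreasing $V_n$, with ties broken by label, and let $S_n$ be the total peak preceding $n$. Let $T_n(y)$ be the total peak preceding $n$ when $n$ is instead given the value $y$ and each $i\ne n$ the value $Y_i$. Note that $T_n(V_n)\ge S_n$. By (21),

$$\Psi(\mathbf x)=\sum_n\mathbf E[a_n(T_n(Y_n))Y_n],\qquad\mathbf E\,\Psi(\mathbf X')\ge\sum_n\mathbf E[a_n(S_n)Y_n'].$$

It therefore suffices to prove, for each $n$, that

$$\mathbf E[a_n(T_n(Y_n))Y_n]\le(1-\beta)r_nI(n\in\mathcal A)+\beta\,\mathbf E[a_n(S_n)Y_n']. \tag{22}$$

*Active bandits.* The random function $T_n(\cdot)$ is independent of $(e_n,Y_n')$. Also $Y_n'=V_n+(Y_n'-g_n)^+$, and $V_n=g_n$ whenever the last term is positive. Using (20), we obtain

$$\begin{aligned}\mathbf E[a_n(T_n(Y_n))Y_n]&=(1-\beta)g_n\,\mathbf E[a_n(T_n(g_n))]+\beta\,\mathbf E[a_n(T_n(V_n))V_n]\\&=(1-\beta)\rho_n\,\mathbf E[a_n(T_n(g_n))]+\beta\,\mathbf E[a_n(T_n(V_n))Y_n'].\end{aligned}$$

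Since $a_n\le p_n$ and $T_n(V_n)\ge S_n$, this gives (22).

*Passive bandits.* If $g_n=0$, both sides of (22) vanish. Otherwise the greedy scan first met a bandit that did not fit at or before $n$. Hence there is a set $B\subseteq\mathcal A$, preceding $n$ in the list used by $PI$, whose total consumption exceeds $b$. Its total peak also exceeds $b$.

Condition on $\mathbf Y'$, which fixes $S_n$ and $Y_n$. We claim that

$$\mathbf E[a_n(T_n(Y_n))\mid\mathbf Y']\le\beta\,a_n(S_n). \tag{23}$$

If $S_n\ge b$, both sides are zero. Otherwise let $B'$ consist of the members of $B$ that follow $n$ in the ordering by $\mathbf V$. Their total peak is at least $b-S_n>0$. Any $i\in B'$ with $e_i=1$ has $Y_i=g_i$. As $Y_n\le g_n$, it precedes $n$ in the ordering by $\mathbf Y$. Thus

$$T_n(Y_n)\ge S_n+\sum_{i\in B'}p_ie_i\ge(1-\theta)S_n+\theta b,\qquad\theta:=\frac{\sum_{i\in B'}p_ie_i}{\sum_{i\in B'}p_i}\in[0,1].$$

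Since $a_n$ is nonincreasing and convex with $a_n(b)=0$, we have $a_n(T_n(Y_n))\le(1-\theta)a_n(S_n)$. The conditional mean of $\theta$ is $1-\beta$, which proves (23). Multiplying (23) by $Y_n=Y_n'$ and taking expectations gives (22). □

*Proof of Theorem 6.1.* Let $\mathbf x$ be the initial state, and put

$$S(\lambda):=\sum_np_nI(Y_n(x_n)>\lambda),\qquad y(\lambda):=\mathbf E\,S(\lambda).$$

As $\Psi$ is bounded, iterating Lemma 6.1 gives

$$(1-\beta)R^{PI}\ge\Psi(\mathbf x)=\int_0^\infty\mathbf E\,f(S(\lambda))\,d\lambda. \tag{24}$$

Under any policy, the expected discounted work done on bandit $n$ at level $\lambda$ is at most

$$p_n\,\mathbf E\sum_{k<\ell_n(\lambda)}\beta^k=\frac{p_n\,\mathbf P(Y_n(x_n)>\lambda)}{1-\beta}.$$

Together with (12)–(14), this yields

$$(1-\beta)R^{\rm opt}\le\int_0^\infty\min\{\kappa,y(\lambda)\}\,d\lambda. \tag{25}$$

It remains to compare the integrands. Fix $\lambda$ with $y=y(\lambda)>0$, and write $S=S(\lambda)$. Put $z=\min\{1,y/\kappa\}$ and $\tilde S=(bz/y)S$. The multiplier $bz/y$ is at most $1$. By independence and (1), $\operatorname{Var}S\le\delta y$. Hence

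$$\tilde S\le S,\qquad\mathbf E\tilde S=bz,\qquad\operatorname{Var}\tilde S\le\delta bz.$$

The function $f$ is nondecreasing, and $f(s)\ge s-s^2/(2b)$ for all $s\ge0$. Therefore

$$\mathbf E f(S)\ge bz-\frac{b^2z^2+\delta bz}{2b}\ge\frac{(b-\delta)z}{2}=\frac{1-2\delta}{2\kappa}\min\{\kappa,y\}.$$

The theorem follows from (24) and (25). □

**Remark.** When $\kappa=1$, the heuristics $PI$ and $GI$ coincide. So under assumption (A3) of [8], $GI$ earns at least $(1/2-\delta)R^{\rm opt}$ at every discount factor. By Theorem 3.1, it has no positive guarantee that is uniform in $\beta$ for any $\kappa>1$.

Three questions remain open here. We have not determined whether $GI$ and $WI$ have positive guarantees when $1<\kappa\le1/\beta$. For $\kappa<2$, our bounds place the best guarantee of a symmetric rule, as $\delta\to0$, only between $1-\kappa/4$ and $1/\kappa$. For indices that depend only on a bandit's data and current state, Theorems 4.1 and 6.1 leave a factor of two in the same limit.
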